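# The Price of an Exception in Learning with Discriminative Feature Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Discriminative Feature Feedback (Dasgupta et al., 2018), a learner justifies each prediction by an earlier example, and a teacher answers a wrong prediction with a feature that tells the two examples apart. For a teacher with $m$ components and $k$ adversarial exceptions, the best published mistake bound is $O(m^2+mk)$ (Sabato, 2023).

We reduce the price of an exception from $m$ mistakes to $m^\epsilon$, for any fixed $\epsilon>0$. Our algorithm is deterministic and makes at most $m^\epsilon k+m^{O(1/\epsilon^2)}$ mistakes. We prove that this price forces an additive term of $m^{\Omega(1/\epsilon)}$, so no deterministic algorithm has a bound of the form $m^{o(1)}k+\mathrm{poly}(m)$. For constant prices we find the sharp exponent: for every non-integer $\rho>2$, the least additive term compatible with $\rho$ mistakes per exception is $\exp(\tilde\Theta(m^{1/(\lfloor\rho\rfloor-1)}))$.

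## 1 Introduction

A teacher who explains a correction can convey much more than a label. Discriminative Feature Feedback, due to Dasgupta et al. (2018), is a model of such teaching. The teacher divides the examples into a few hidden components. The learner supports each prediction with an example it has already seen. When the prediction is wrong, the teacher names a feature that separates the components of the two examples. The number of mistakes can then be bounded in terms of the number of components alone, even if there are infinitely many features.

Dasgupta and Sabato (2020) extended the model with *exceptions*, which are examples on which the teacher may behave arbitrarily. Sabato (2023) gave a deterministic algorithm for which the cost of each exception is proportional to the number of components. For the special case in which all components have different labels, the same paper gave a randomized algorithm with a constant cost per exception. It asked whether this is possible in the general model.

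In this work, we show that a deterministic learner can reduce the cost of an exception to an arbitrarily small power of the number of components, while keeping the rest of the mistake bound polynomial. We also show that it cannot go further. This answers the question negatively for deterministic learners, and for randomized learners that face an adaptive teacher. A constant cost becomes possible with a much larger additive term, and we determine the logarithm of that term up to polylogarithmic factors.

Earlier algorithms refine each prediction rule in isolation. Our algorithm also learns a distribution over descriptions of the teacher's components, and uses it to abandon a faulty rule after only a few mistakes. The main step of the analysis is a packing argument, which shows that the rules that have not been abandoned cannot be too numerous. Our results concern the number of mistakes. The algorithm is not computationally efficient.

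## 2 Related work

Feedback that identifies relevant features was analyzed by Poulis and Dasgupta (2017). The component model that we study was developed by Dasgupta et al. (2018), Dasgupta and Sabato (2020) and Sabato (2023). The last of these is the closest to our work, and we recall the bounds of all three in Section 3.

Bar Oz et al. (2026) study general teacher classes. They show that the price of an exception is at most of the order of the realizable mistake bound, and that this is tight for a class built from secret sharing. For the component model their upper bound gives a price of $O(m^2)$, and their lower bound does not apply.

We use several known ideas. The list of rules that are created, refined and deleted comes from the three papers on the component model. Restarting once enough exceptions have been certified is used by Bar Oz et al. (2026). Our weight update is a form of the Weighted Majority algorithm (Littlestone and Warmuth, 1994), applied to hypotheses that are indexed by positions in the run, in the spirit of Ben-David et al. (2009). The packing argument adapts the probabilistic proof of the set-pair inequality of Bollobás (1965); see Alon and Spencer (2016). The first lower bound uses the polynomial codes of Kautz and Singleton (1964), much as they are used for graph coloring by Linial (1992).

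## 3 Setting and preliminaries

Let $\mathcal X$ be a domain, $\mathcal Y$ a finite label set, and $\Phi$ a set of Boolean features on $\mathcal X$ that is closed under negation. A *representation* of size $m$ consists of:

- components $G_1,\dots,G_m$ that cover $\mathcal X$, with labels $\ell(G_i)\in\mathcal Y$;
- a choice of a component $G(x)\ni x$ for each $x\in\mathcal X$;
- for each pair with $\ell(G_i)\ne\ell(G_j)$, a feature $\phi(G_i,G_j)=\neg\phi(G_j,G_i)$ that is true on all of $G_i$ and false on all of $G_j$.

The learner starts with one labeled example $(x_0,y_0)$. In round $t$ it receives $x_t$, selects an earlier example $\hat x_t$ as its *explanation*, and predicts the label that $\hat x_t$ received. If the prediction is wrong, the teacher reveals the label $y_t$ and a feature $\phi_t$. As in earlier work, the learner can evaluate the features it has received and can recognize a repeated feature.

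A run is **$(m,k)$-consistent** if there is a representation of size at most $m$, and a set of at most $k$ positions in the stream, called *exceptions*, such that the remaining *valid* examples satisfy two conditions:

1. If $x_t$ is valid, then $y_t=\ell(G(x_t))$.
2. If round $t$ is a mistake and both $x_t$ and $\hat x_t$ are valid, then $\phi_t=\phi(G(x_t),G(\hat x_t))$.

Thus, as in Dasgupta and Sabato (2020) and Sabato (2023), feedback on a pair that includes an exception is unrestricted. Bar Oz et al. (2026) instead count every round with deviating feedback. Our upper bounds and Theorem 7 hold under that count as well. Theorem 8 uses the definition above.

Dasgupta et al. (2018) obtained $O(m^2)$ mistakes for $k=0$. Dasgupta and Sabato (2020) proved that this is optimal, and gave a robust bound that is quadratic in $k$. Sabato (2023) improved the latter to $O(m^2+mk)$, and obtained $2m(m-1)+6k$ expected mistakes when the components have distinct labels.

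To describe the trade-off between the two terms of such bounds, let $A(m,\rho)$ be the infimum of the numbers $A$ for which some deterministic algorithm makes at most $\rho k+A$ mistakes on every $(m,k)$-consistent run, for all $k$. We call $\rho$ the *price* of an exception. The table summarizes our results, for fixed $\epsilon\in(0,1/3)$, a fixed integer $s\ge1$, and large $m$.

| Price $\rho$ | Lower bound on $A(m,\rho)$ | Upper bound on $A(m,\rho)$ |
|---|---|---|
| of order $m$ (previous work) | $\Omega(m^2)$ | $O(m^2)$ |
| $m^\epsilon$ | $m^{1/(4\epsilon)}$ | $m^{9/\epsilon^2}$ |
| a constant in $(s+1,s+2)$ | $2^{\Omega(m^{1/s})}$ | $2^{O(m^{1/s}\log^2m)}$ |
| less than $2$ | $\infty$ | |

Throughout, $m\ge2$ and $[n]=\{1,\dots,n\}$. A tilde in asymptotic notation hides powers of $\log m$.

## 4 An algorithm with a lower price per exception

We describe the algorithm and state its guarantees in Section 4.1. We bound its mistakes for general parameters in Section 4.2, and choose the parameters in Section 4.3.

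### 4.1 The algorithm

The algorithm is called `WR-DFF` (Weighted-Rule DFF). It is deterministic, and it needs $m$ but not $k$. Our main result is the following.

**Theorem 1.** *Fix integers $u,q\ge1$. With suitable parameters, `WR-DFF` makes*
$$O\Big(m^{1/u+1/q}\log m\cdot\big(k+m^{2+q(u+1)/2}\log m\big)\Big)$$
*mistakes on every $(m,k)$-consistent run, where the implicit constant depends only on $u$ and $q$. In particular, for every fixed $\epsilon\in(0,1)$ and all large $m$,*
$$A(m,m^\epsilon)\le m^{9/\epsilon^2}.$$

For example, $u=3$ and $q=2$ give $\tilde O(m^{5/6}(k+m^6))$ mistakes. The improvement over $O(m^2+mk)$ therefore begins when $k$ exceeds a fixed power of $m$. For smaller $k$, one can run `WR-DFF` alongside the algorithm of Sabato (2023), passing each example to whichever has made fewer mistakes. This attains the smaller of the two bounds up to a constant factor. Appendix A removes the need to know $m$.

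Different parameters give a constant price.

**Theorem 2.** *Fix an integer $s\ge1$ and a real $\rho>s+1$. With suitable parameters, `WR-DFF` makes at most $\rho k+2^{O(m^{1/s}\log^2m)}$ mistakes on every $(m,k)$-consistent run.*

**Parameters.** The algorithm takes an integer $s\ge1$, a number $\gamma\in(0,1/4]$, and a number $Q\ge1$ that will bound the length of the rule list. It sets
$$\beta=(\gamma/m)^{1/s},\qquad D=\lceil Q/\gamma\rceil,\qquad T=2(s+1)DR,$$
where $R$ is the least positive integer for which
$$\gamma R\ge 2m^2\log_2(2T).\tag{1}$$
The right-hand side of (1) is logarithmic in $R$. Hence $R=O\big(\frac{m^2}{\gamma}\log\frac{sDm}{\gamma}\big)$, and
$$T=O\Big(\frac{sQm^2}{\gamma^2}\log\frac{sQm}{\gamma}\Big).\tag{2}$$

The run is divided into *epochs*, each made of $R$ *phases*. Only $(x_0,y_0)$ is kept from one epoch to the next.

**Hypotheses and candidates.** Let $\psi_j$ be the feature received at the $j$-th mistake of the current epoch. A *hypothesis* is a matrix $h\in[T]^{m\times m}$. Its entry $h_{ij}$ is a guess of the mistake at which $\phi(G_j,G_i)$ is first received. Each hypothesis has a positive weight $W(h)$.

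A *candidate* is a pair $z=(h,i)$ with $i\in[m]$. It serves as a possible description of one component. At the start of each phase we define
$$V_{(h,i)}=\{\psi_{h_{ij}}: j\in[m],\ \text{mistake number } h_{ij}\text{ has already occurred}\},$$
$$w(h,i)=\frac{W(h)}{\sum_{h'}W(h')}.$$
These sets and weights stay fixed during the phase. Each $V_z$ has at most $m$ features, and the candidates have total weight $m$.

A candidate $z$ *fits* an example $x$ if every feature in $V_z$ is false on $x$. For a set $Z$ of candidates, let $w(Z)$ be its total weight, and let
$$Z[\phi]=\{z\in Z:\phi\in V_z\},\qquad K(Z)=\{\phi: w(Z[\phi])>\beta\,w(Z)\}.$$

**Rules.** A *rule* is a pair $(a,Z)$, where $a$ is an earlier example and $Z$ is the set of candidates that could still describe its component. The rule *covers* $x$ if every feature in $K(Z)$ is false on $x$. This definition ensures that each mistake of the rule substantially reduces the weight of $Z$.

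> **Algorithm 1: one epoch of `WR-DFF`**
>
> Set $W(h)\leftarrow1$ for every hypothesis $h$. Then perform $R$ phases, each as follows.
>
> 1. Compute $V_z$ and $w(z)$ for all candidates. Start an empty rule list $L$.
> 2. Until $D$ rules have been deleted in this phase, receive $x_t$ and do the following.
>    - If some rule covers $x_t$, let $(a,Z)$ be the oldest such rule. Predict the label of $a$, with explanation $a$. On a mistake, replace $Z$ by $Z[\phi_t]$ if $\phi_t$ is true on $x_t$, and by $\emptyset$ otherwise.
>    - If no rule covers $x_t$, predict $y_0$, with explanation $x_0$. On a mistake, add the rule $(x_t,\{z:z\text{ fits }x_t\})$ to $L$.
>    - If the rule just changed or added has $w(Z)\le\gamma$, delete it.
> 3. For each $h$, let $g(h)$ be the fraction of the $D$ deleted rules whose final set contains $(h,i)$ for some $i$. Set $W(h)\leftarrow(1+g(h))W(h)$.

### 4.2 Bounding the mistakes of `WR-DFF`

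We say that a rule *owns* the round in which it was created and the rounds in which it gave a wrong prediction. Every mistake is owned by exactly one rule. We first show that no rule owns many.

**Lemma 3.** *Each wrong prediction of a rule multiplies the weight of its set by at most $\beta$. Consequently, a rule owns at most $s+1$ rounds.*

*Proof.* Suppose that $(a,Z)$ errs on $x_t$. If $\phi_t$ is false on $x_t$, the set becomes empty. If it is true, then $\phi_t\notin K(Z)$, because the rule covers $x_t$. Thus $w(Z[\phi_t])\le\beta w(Z)$. After $s$ wrong predictions the weight is at most $m\beta^s=\gamma$, and the rule is deleted. ∎

Next, we bound the number of rules that can be in the list together. This lemma makes no assumption on the teacher.

**Lemma 4.** *Let $u,q\ge1$ be integers, and let $b=(m/\gamma)^{1/u}$. Let $\alpha\in(0,1)$ satisfy*
$$\frac m\alpha(1-\alpha)^q\le\frac12\tag{3}$$
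*and at least one of the following conditions:*

- *(a) $\alpha\le1-b(1-\beta)$;*
- *(b) $u=s$ and $\alpha=\beta$.*

*Then at the end of every round, $|L|\le3^u(m/\gamma)^{q(u+1)/2}$.*

*Proof.* Fix the end of a round. The sets that a rule in $L$ has held since its creation form a decreasing chain, with weights in $(\gamma,m]$. Say that a set $Z$ is at *level* $l$ if
$$mb^{-l}<w(Z)\le mb^{1-l}.$$
Every set in the chain has a level in $[u]$. For each level $l$ that the chain visits, let $Y_l$ be its last set at that level. Let $K_l$ be the union of $K(Z)$ over all its sets $Z$ at that level.

We claim that
$$w(Y_l[\phi])\ge\alpha\,w(Y_l)\qquad\text{for all }\phi\in K_l.\tag{4}$$
Let $\phi\in K(Z)$, where $Z\supseteq Y_l$ is a set of the chain at level $l$. Then
$$w(Y_l\setminus Y_l[\phi])\le w(Z\setminus Z[\phi])\le(1-\beta)w(Z)\le(1-\beta)\,b\,w(Y_l),$$
which proves (4) in case (a). In case (b) we have $\beta=1/b$, so by Lemma 3 each level contains at most one set of the chain. Then $Z=Y_l$, and (4) follows from the definition of $K(Z)$.

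Since $|V_z|\le m$ for every candidate, we have $\sum_\phi w(Y_l[\phi])\le m\,w(Y_l)$. Together with (4), this gives $|K_l|\le m/\alpha$.

Now fix $\Lambda\subseteq[u]$, and consider the rules in $L$ whose chains visit exactly the levels in $\Lambda$. Draw independent candidates $z_{l,j}$ from the distribution $w/m$, for $l\in\Lambda$ and $j\in[q]$. For the rule with example $a$, let $E_a$ be the event that, for every $l\in\Lambda$, the sets $Y_l$ and $K_l$ of that rule satisfy
$$z_{l,1},\dots,z_{l,q}\in Y_l\qquad\text{and}\qquad K_l\subseteq\bigcup_{j=1}^qV_{z_{l,j}}.$$

For a given $l$, the first condition holds with probability at least $b^{-lq}$. Conditioned on it, the $q$ candidates are independent draws from $w$ restricted to $Y_l$ and normalized. By (4), a given feature of $K_l$ is missing from all their feature sets with probability at most $(1-\alpha)^q$. By a union bound and (3), the second condition then holds with probability at least $1/2$. Different levels use independent draws, so
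$$\mathbb P[E_a]\ge\prod_{l\in\Lambda}\frac1{2b^{lq}}.$$

These events are pairwise disjoint. To see this, suppose that the rule of $a$ was created before the rule of $a'$. The former was in $L$ when $a'$ arrived, and did not cover it. Hence some feature $\phi$ in one of its sets $K_l$ is true on $a'$. On $E_a$, one of the drawn candidates has $\phi$ in its feature set, and so does not fit $a'$. On $E_{a'}$, all the drawn candidates lie in the initial set of the rule of $a'$, and so they all fit $a'$.

It follows that at most $\prod_{l\in\Lambda}2b^{lq}$ rules correspond to $\Lambda$. Summing over $\Lambda$,
$$|L|\le\prod_{l=1}^u(1+2b^{lq})\le3^ub^{qu(u+1)/2}=3^u(m/\gamma)^{q(u+1)/2}.\qquad∎$$

For the rest of this subsection, assume that $|L|\le Q$ at the end of every round. A phase then creates at most $D+Q\le(1+\gamma)D$ rules. By Lemma 3, the number of mistakes in an epoch, whether completed or not, is at most
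$$(1+\gamma)(s+1)DR<T.\tag{5}$$

The deletion of a rule does not by itself prove that an exception occurred, since the weights may describe the teacher poorly. The next lemma shows that over a whole epoch, most deletions are due to exceptions.

**Lemma 5.** *Fix a representation and a set of exceptions witnessing that the run is $(m,k)$-consistent. Every completed epoch contains at least $(1-2\gamma)DR$ exceptions.*

*Proof.* Define a hypothesis $h^*$ as follows. Let $h^*_{ij}$ be the number of the first mistake in the epoch at which the feature $\phi(G_j,G_i)$ is received. If this feature is undefined or is not received in the epoch, let $h^*_{ij}=T$. By (5), mistake number $T$ never occurs. Hence, in every phase, all the features in $V_{(h^*,i)}$ are false on $G_i$.

Call a phase *novel* if it contains mistake number $h^*_{ij}$ for some $i,j$. At most $m^2$ phases are novel.

Consider a phase that is not novel, and a rule deleted in it that owns only valid rounds. Let $a$ be its example, and let $G(a)=G_i$. The candidate $(h^*,i)$ fits $a$, so it belongs to the initial set of the rule. Each wrong prediction of the rule returns the feature $\phi(G(x_t),G_i)$, which is true on $x_t$. Since the phase is not novel, this feature was already received in an earlier phase of the epoch, so it lies in $V_{(h^*,i)}$. Therefore $(h^*,i)$ remains in the final set of the rule.

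Let $g_p$ be the function $g$ computed in phase $p$. If phase $p$ is not novel, we have shown that at least $D(1-g_p(h^*))$ of its rules own an exception. Different rules own different rounds. Thus the number of exceptions in the epoch is at least
$$D\Big(R-m^2-\sum_{p=1}^Rg_p(h^*)\Big).\tag{6}$$

It remains to bound the sum. Every deleted rule has a final set of weight at most $\gamma$. Hence, for the weights at the start of phase $p$,
$$\sum_hW(h)g_p(h)\le\gamma\sum_hW(h).$$
So each phase multiplies the total weight by at most $1+\gamma$. The initial total weight is $T^{m^2}$. Since $1+g\ge2^g$ for $g\in[0,1]$, the final weight of $h^*$ satisfies
$$2^{\sum_pg_p(h^*)}\le W(h^*)\le T^{m^2}(1+\gamma)^R.$$
It follows that $\sum_pg_p(h^*)\le m^2\log_2T+\frac32\gamma R$. By (1), the quantity in (6) is at least
$$D\big(R-m^2\log_2(2T)-\tfrac32\gamma R\big)\ge(1-2\gamma)DR.\qquad∎$$

**Lemma 6.** *If $|L|\le Q$ at the end of every round of an $(m,k)$-consistent run, then the number of mistakes of `WR-DFF` is at most*
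$$\frac{1+\gamma}{1-2\gamma}(s+1)\,k+T.$$

*Proof.* By Lemma 5, at most $k/((1-2\gamma)DR)$ epochs are completed. Apply (5) to these epochs and to the final incomplete one. ∎

### 4.3 Choosing the parameters

In both proofs, we set $Q$ to the bound of Lemma 4, so that Lemma 6 applies.

*Proof of Theorem 1.* Take
$$\gamma=\tfrac14,\qquad s=\big\lceil2(4m)^{1/u+1/q}\ln(4m)\big\rceil,\qquad\alpha=1-\tfrac12(4m)^{-1/q}.$$
We have $b=(4m)^{1/u}$ and $1-\beta\le\ln(1/\beta)=\ln(4m)/s$. Thus $b(1-\beta)\le1-\alpha$, which is condition (a) of Lemma 4. Condition (3) holds because $\alpha\ge1/2$ and $(1-\alpha)^q\le1/(4m)$.

Hence $Q=3^u(4m)^{q(u+1)/2}$. By Lemma 6 and (2), the number of mistakes is at most $\frac52(s+1)k+O(sQm^2\log m)$, which is the stated bound.

For the last claim, take $u=q=\lfloor2/\epsilon\rfloor+1$. Then $2/u<\epsilon<1$. For large $m$, the coefficient of $k$ is therefore at most $m^\epsilon$, and the additive term is at most $m^{3+u(u+1)/2}$. Since $u\le3/\epsilon$ and $u+1\le4/\epsilon$, this exponent is at most $9/\epsilon^2$. ∎

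*Proof of Theorem 2.* Choose a constant $\gamma\in(0,1/4]$ such that $(s+1)(1+\gamma)/(1-2\gamma)\le\rho$. Apply case (b) of Lemma 4, with
$$q=\big\lceil\beta^{-1}\ln(2m/\beta)\big\rceil=O(m^{1/s}\log m).$$
Condition (3) holds because $(1-\beta)^q\le e^{-\beta q}\le\beta/(2m)$. Then $\log Q=O(m^{1/s}\log^2m)$. By (2), $\log T$ obeys the same bound, and Lemma 6 completes the proof. ∎

## 5 Lower bounds

We now show that a lower price requires a larger additive term. Both constructions use two labels and a finite domain, and take $\Phi$ to be the set of all Boolean functions on that domain.

The first bound also covers randomized algorithms that face an *adaptive* teacher. Such a teacher may react to the learner's explanations, provided that the resulting run is always $(m,k)$-consistent.

**Theorem 7.** *Let $d\ge2$ be an integer, let $p$ be a prime, and let*
$$m\ge12d\,p^{2d-1},\qquad N=p^{d^2}-1,\qquad k=\lceil2Nd/p\rceil.$$
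*For every algorithm, possibly randomized, an adaptive teacher can force at least $N/4$ expected mistakes while keeping the run $(m,k)$-consistent. In particular, for every fixed $\epsilon\in(0,1/3)$ and all large $m$,*
$$A(m,m^\epsilon)\ge m^{1/(4\epsilon)}.$$

Thus the $O(m^2+k)$ bound for distinct labels does not extend to the general model, either for deterministic algorithms or for randomized algorithms against an adaptive teacher. The teacher in the proof fixes the examples and labels in advance, and never gives a wrong label. Its representation and exceptions do depend on the learner's explanations. The theorem therefore makes no claim about randomized algorithms when these too are fixed in advance.

The second bound matches Theorem 2.

**Theorem 8.** *Let $s\ge0$ and $n,k\ge1$ be integers such that $m\ge6(2n+1)^s$ and $(s+2)k\le2^n$. Every deterministic algorithm makes $(s+2)k-1$ mistakes on some $(m,k)$-consistent run.*

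### 5.1 Building a representation for a given run

Consider a run with labels in $\{0,1\}$, in which every point of $\mathcal X$ appears exactly once. Its *mistake forest* has vertex set $\mathcal X$. For each mistake round $t$, it has an edge from the child $x_t$ to the parent $\hat x_t$, and this edge carries the feature $\phi_t$. Both proofs use the following lemma to find a small representation that agrees with most edges.

**Lemma 9.** *Let $F$ be a set of edges of the mistake forest, and let $\sigma:\mathcal X\to\Sigma$ be a map. Suppose that for every edge in $F$, with child $x$, parent $a$ and feature $\phi$:*

1. *$\phi$ is true on $\sigma^{-1}(\sigma(x))$ and false on $\sigma^{-1}(\sigma(a))$;*
2. *every edge in $F$ whose child has $\sigma$-value $\sigma(x)$ carries the same feature $\phi$.*

*Then some representation of size at most $6|\Sigma|$ agrees with all the labels and with the features on all the edges in $F$.*

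*Proof.* Put two examples in the same component if they have the same $\sigma$-value, the same label, and the same depth modulo $3$ in the mistake forest. This partitions $\mathcal X$ into at most $6|\Sigma|$ components.

For an edge in $F$ with child in $G$, parent in $G'$ and feature $\phi$, set $\phi(G,G')=\phi$ and $\phi(G',G)=\neg\phi$. The two components have different labels, and by the first assumption $\phi$ separates them.

These assignments do not conflict. By the second assumption, all edges in $F$ from $G$ to $G'$ carry the same feature. There is no edge from $G'$ to $G$, because depths in $G$ exceed depths in $G'$ by $1$ modulo $3$.

For each remaining pair of components with different labels, use the indicator of one of the two, and its negation. ∎

### 5.2 Polynomial additive terms

*Proof of Theorem 7.* Let $\mathcal P$ be the set of polynomials of degree less than $d$ over $\mathbb F_p$, and let $\mathcal X=\mathcal P^d$. Then $|\mathcal X|=N+1$. Write $x[c]$ for the $c$-th polynomial of $x$.

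The teacher presents all of $\mathcal X$ in a fixed order, with independent uniform labels in $\{0,1\}$. The first point serves as $x_0$. On a mistake in round $t$, let $c_t$ be the first coordinate in which $x_t$ and $\hat x_t$ differ. The teacher returns the feature
$$\phi_t(x)=\big[\,x[c_t]=x_t[c_t]\,\big].$$
Each prediction is wrong with probability $1/2$, so this full run has $N/2$ expected mistakes.

The teacher also draws a uniform $\xi\in\mathbb F_p$, which has no effect on the full run. Call a mistake round *bad* if the polynomials $x_t[c_t]$ and $\hat x_t[c_t]$ take the same value at $\xi$. Let $F$ consist of the edges of the mistake rounds that are not bad. Define
$$\sigma(x)=\big(f_x,\ x[1](\xi),\dots,x[d](\xi)\big),$$
where $f_x$ is the feature on the edge from $x$ to its parent, and $f_x=\bot$ if $x$ is a root.

There are $dp^d$ possible features, and each determines one of the $d$ evaluations. Hence $\sigma$ takes at most $dp^{2d-1}+p^d\le2dp^{2d-1}$ values.

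We check the assumptions of Lemma 9 for the edge of a round $t$ that is not bad. The second holds because $\sigma(x_t)$ records $\phi_t$. For the first, any $x$ with $\sigma(x)=\sigma(x_t)$ has $f_x=\phi_t$, and so satisfies $\phi_t$. Any $x$ with $\sigma(x)=\sigma(\hat x_t)$ has
$$x[c_t](\xi)=\hat x_t[c_t](\xi)\ne x_t[c_t](\xi),$$
and so does not satisfy $\phi_t$. Thus some representation of size at most $12dp^{2d-1}\le m$ agrees with all the feedback, except for the features in bad rounds.

Two distinct polynomials in $\mathcal P$ agree on fewer than $d$ points. Conditioned on the full run, the expected number of bad rounds is therefore at most $Nd/p\le k/2$. By Markov's inequality, there are fewer than $k$ bad rounds with conditional probability at least $1/2$.

Let the teacher end the stream immediately after the $k$-th bad round, if there is one. The resulting run is always $(m,k)$-consistent. It equals the full run with conditional probability at least $1/2$, so it has at least $N/4$ expected mistakes. For a deterministic algorithm, some fixed choice of the labels and of $\xi$ gives at least $N/4$ mistakes.

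Now fix $\epsilon\in(0,1/3)$. Let $d\ge2$ be the largest integer with $(2d-1)\epsilon<1$, and let $p$ be the largest prime with $12dp^{2d-1}\le m$. By Bertrand's postulate, $p=\Theta(m^{1/(2d-1)})$, so $m^\epsilon k=o(N)$. Therefore
$$A(m,m^\epsilon)\ge N/4-m^\epsilon k=\Omega\big(m^{d^2/(2d-1)}\big).$$
Finally, $d^2/(2d-1)>(2d+1)/4\ge1/(4\epsilon)$, where the last inequality follows from the choice of $d$. ∎

### 5.3 Constant prices

*Proof of Theorem 8.* Let $\mathcal X$ consist of $(s+2)k$ points of $\{0,1\}^n$. The teacher presents each point once and contradicts every prediction. In round $t$ it returns a literal, meaning a coordinate or its negation, that is true on $x_t$ and false on $\hat x_t$. The learner makes $(s+2)k-1$ mistakes, and the mistake forest is a tree.

We select the exceptions by a standard splitting of this tree. While some remaining vertex has at least $s+2$ vertices in its remaining subtree, choose a deepest such vertex, mark it as an exception, and set its subtree aside. Each step sets aside at least $s+2$ vertices, so at most $k$ vertices are marked.

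When a vertex is marked, the remaining subtree of each of its children has at most $s+1$ vertices. The same bound holds for the part that is left at the end. Let $F$ be the set of edges between unmarked vertices. Every connected piece of $F$ has at most $s+1$ vertices, so every vertex meets at most $s$ edges of $F$.

For each edge of $F$ that meets $x$, take either its literal or the negation, whichever is true on $x$. Let $\sigma(x)$ be the list of these literals, starting with the one for the edge to the parent of $x$ if that edge is in $F$. There are at most $(2n+1)^s$ such lists.

Every example satisfies all the literals in its own list, which gives the first assumption of Lemma 9. The feature on an edge of $F$ is the first entry in the list of its child, which gives the second. Hence a representation of size at most $6(2n+1)^s\le m$ agrees with all labels and with all feedback between unmarked examples. The run is therefore $(m,k)$-consistent. ∎

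Combining this theorem with Theorem 2 gives the trade-off for constant prices.

**Corollary 10.**

1. *For every fixed non-integer $\rho>2$, we have $\log A(m,\rho)=\tilde\Theta\big(m^{1/(\lfloor\rho\rfloor-1)}\big)$.*
2. *For $\rho<2$ and $m\ge6$, we have $A(m,\rho)=\infty$.*
3. *Fix $c>0$ such that $1/c$ is not an integer, and let $k=\lceil2^{m^c}\rceil$. As $m\to\infty$, the optimal deterministic mistake bound for $(m,k)$-consistent runs is $(2+\lfloor1/c\rfloor+o(1))\,k$.*

*Proof.* For the first claim, let $s=\lfloor\rho\rfloor-1$, so that $s+1<\rho<s+2$. Theorem 2 gives the upper bound. Apply Theorem 8 with the largest admissible $n$, which is $\Theta(m^{1/s})$, and with $k=\lfloor2^n/(s+2)\rfloor$. This gives
$$A(m,\rho)\ge(s+2-\rho)k-1=2^{\Omega(m^{1/s})}.$$

For the second claim, apply Theorem 8 with $s=0$, and let $n$ and $k$ grow.

For the third, let $j=\lfloor1/c\rfloor$ and $n=\lceil\log_2((j+2)k)\rceil=O(m^c)$. Since $cj<1$, we have $6(2n+1)^j\le m$ for large $m$. Theorem 8 with $s=j$ then forces $(j+2)k-1$ mistakes. Since $1/(j+1)<c$, Theorem 2 with $s=j+1$ gives at most $\rho k+o(k)$ mistakes for every fixed $\rho>j+2$. ∎

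## 6 Conclusions

With a polynomial additive term, a deterministic learner can pay $m^\epsilon$ mistakes per exception for any fixed $\epsilon>0$, but it cannot pay $m^{o(1)}$. A constant price requires an additive term that is exponential in a power of $m$, and we identified that power for every non-integer price above $2$.

Three questions remain open. The optimal exponent of the additive term at price $m^\epsilon$ lies between orders $1/\epsilon$ and $1/\epsilon^2$. We do not know whether a deterministic learner can achieve a price of $o(m)$ while keeping the additive term at $O(m^2)$. Finally, `WR-DFF` stores $T^{m^2}$ weights, and we do not know whether its guarantees can be attained in polynomial time.

## References

N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

O. Bar Oz, T. Lechner, and S. Sabato. Discriminative feature feedback with general teacher classes. *ALT*, PMLR 313:1–32, 2026. arXiv:2510.07245.

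S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

S. Dasgupta, A. Dey, N. Roberts, and S. Sabato. Learning from discriminative feature feedback. *NeurIPS*, 2018.

S. Dasgupta and S. Sabato. Robust learning from discriminative feature feedback. *AISTATS*, 2020. arXiv:2003.03946.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21, 1992.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

S. Poulis and S. Dasgupta. Learning with feature feedback: from theory to practice. *AISTATS*, 2017.

S. Sabato. Improved robust algorithms for learning with discriminative feature feedback. *AISTATS*, PMLR 206:1024–1036, 2023. arXiv:2209.03753.

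## Appendix A: An unknown number of components

**Theorem 11.** *For every fixed $\epsilon\in(0,1)$, there is a deterministic algorithm that receives neither $m$ nor $k$, and makes $O(m^\epsilon k+m^{9/\epsilon^2})$ mistakes on every $(m,k)$-consistent run.*

*Proof.* For each $j\ge1$, keep a copy of the algorithm of Theorem 1 for $2^j$ components, with $u=q=\lfloor2/\epsilon\rfloor+1$. All copies receive $(x_0,y_0)$. Let $M_j$ be the number of mistakes that copy $j$ has made. Pass each new example to the copy that minimizes $j^2(M_j+1)$, breaking ties by the smallest index.

Let $i=\lceil\log_2m\rceil$. Copy $i$ sees a $(2^i,k)$-consistent run, so Theorem 1 bounds $M_i$.

If copy $j$ makes a mistake, it was selected in that round. Immediately afterwards, therefore, $j^2M_j\le i^2(M_i+1)$. Since $M_i$ never decreases, this inequality holds at all times. The total number of mistakes is thus at most
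$$i^2(M_i+1)\sum_{j\ge1}j^{-2}\le2i^2(M_i+1).$$
We have $2^i\le2m$ and $i^2=O(\log^2m)$. Since $2/u<\epsilon<1$, the logarithmic factors are absorbed as in the proof of Theorem 1. ∎
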